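# A SHORT CONVERGENCE PROOF FOR THE PERTURBED GENERALIZED PROXIMAL POINT ALGORITHM WITH RELAXATION BOUNDED AWAY FROM 0 AND 2

Claude

*Autonomous unpublished manuscript*

**Abstract** — P. Alexandre, V. H. Nguyen and P. Tossings stated that, if a maximal monotone operator has a zero, the relaxed proximal point algorithm converges weakly, with steps going to 0, despite summable changes of the operator, the metric and the iterates. Their proximal and relaxation parameters are bounded away from 0, and the latter satisfy $\vartheta_n\le2$. As printed, this statement is false. We prove it when $\limsup\vartheta_n<2$, and we show that, for each of the remaining relaxation sequences, the steps may fail to go to 0. The proof consists in using one monotonicity inequality twice. It needs no comparison of resolvents, no preliminary bound on the iterates and no convergence theorem for the unperturbed algorithm. It also removes two of the seven original hypotheses and weakens a third.

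*Key words*: proximal point algorithm, perturbation, variable metric, relaxation, weak convergence.

*AMS Subject Classification*: 47H05, 65J15, 65K10.

## 1. INTRODUCTION

Convex minimization problems and monotone variational inequalities lead to the inclusion

$$(P)\qquad 0\in T\bar z,$$

where $T$ is a maximal monotone operator on a real Hilbert space $\mathcal H$.

In 1976, R. T. Rockafellar [15] proved the weak convergence of the proximal point algorithm, which solves (P) by iterating resolvents of $T$. B. Lemaire [8], for subdifferentials, and P. Tossings [16], in general, allowed an approximation $T_n$ of $T$ to be used at step $n$. J. Eckstein and D. P. Bertsekas [6] kept $T$ fixed and treated relaxation parameters bounded away from 0 and 2.

In 1998, P. Alexandre, V. H. Nguyen and P. Tossings [1] brought together the perturbation, the relaxation and a variable metric $H_n$, in the rule

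$$(PGPR)\qquad z_n=z_{n-1}+\vartheta_n\big[(I+\lambda_nH_n^{-1}T_n)^{-1}z_{n-1}-z_{n-1}\big]+e_n,\qquad n\in\mathbb N^*.$$

Their main result, [1, Theorem 4.1], asserts that $\{z_n\}$ converges weakly to a solution and that $\|z_n-z_{n-1}\|\to0$, under hypotheses recalled in Section 2. Their argument turns the changes of operator and metric into an additional error term. It has three components:

- (a) a comparison, uniform on balls, between resolvents taken with different operators, metrics and parameters ([1, Proposition 2.2], quoted there without proof);
- (b) a separate proof that $\{z_n\}$ is bounded, so that (a) can be applied along the iterates;
- (c) a convergence theorem for a fixed operator and a fixed metric.

Since then, P. L. Combettes and B. C. Vũ [5] have treated variable metrics, for a fixed operator, by quasi-Fejér monotonicity. J. Liang, J. Fadili and G. Peyré [9] have studied nonstationary fixed point iterations, again by adding an error term. One may substitute [5] or [6] for (c), but the perturbation then still calls for (a) and (b). We know of no shorter route in the literature.

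The proof below dispenses with (a) and (b). The three classical steps behind (c) are carried out directly on the perturbed sequence, with the help of a single inequality, (3.2), which depends on a point $u\in\mathcal H$. When $u$ is a solution, this inequality bounds the iterates and makes the steps vanish. When $u$ is a weak cluster point, it shows that $u$ is a solution. The operators $T_n$ and $T$ are compared only at $u$, and never along the iterates.

The three-step scheme is that of Z. Opial [13] and R. T. Rockafellar [15]. The relaxation is handled as in [6], and the factors $1+\varepsilon_n$ as in [5]. The second step is a form of the closedness property of graph convergence (H. Attouch [2]). The closest precedent that we know for our treatment of the perturbation is due to H. Attouch, A. Cabot and M.-O. Czarnecki [3, Theorem 2.1]. They obtain ergodic convergence in continuous time by testing the moving operator at individual points of the limit graph.

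One correction is unavoidable. **The theorem of [1] allows $\vartheta_n=2$ for all $n$, and is false in that case.** We add the condition $\limsup\vartheta_n<2$, and show that it excludes only relaxation sequences for which the printed statement fails.

Section 2 lists the hypotheses. Section 3 contains the theorem and its whole proof. Section 4, on which that proof does not depend, justifies the correction and gives an ergodic result valid under the printed hypotheses.

**Notations and conventions**

The operators $T$ and $T_n$ are maximal monotone on $\mathcal H$. The linear maps $H$ and $H_n$ are bounded, self-adjoint and positive definite, and have bounded inverses. The numbers $\lambda_n$ and $\vartheta_n$ are strictly positive, $e_n\in\mathcal H$, and $z_0\in\mathcal H$ is arbitrary. The letter $C$ stands for positive constants independent of $n$.

## 2. THE RESOLVENTS AND THE HYPOTHESES

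★ We write $\langle x,y\rangle_H=\langle x,Hy\rangle$. The corresponding norm $\|\cdot\|_H$ is equivalent to $\|\cdot\|$.

★ By the theorem of G. J. Minty [11], for $\lambda>0$ the resolvent $J_\lambda^T=(I+\lambda T)^{-1}$ is single-valued, everywhere defined and nonexpansive. Its definition gives

$$\frac{u-J_\lambda^Tu}{\lambda}\in T(J_\lambda^Tu),\qquad\qquad J_\lambda^Tu=u\iff 0\in Tu.$$

Since $\langle x,H_n^{-1}y\rangle_{H_n}=\langle x,y\rangle$, the operator $H_n^{-1}T_n$ is maximal monotone for $\langle\cdot,\cdot\rangle_{H_n}$. The rule (PGPR) is therefore well defined.

★ The variational metric used in [1] is

$$\delta_{\lambda,\rho}(T_n,T)=\sup_{\|x\|\le\rho}\|J_\lambda^{T_n}x-J_\lambda^Tx\|.$$

Besides the existence of a solution, [1, Theorem 4.1] assumes

- (i) $0<\underline\lambda\le\lambda_n$ for all $n$,
- (ii) $0<\underline\vartheta\le\vartheta_n\le2$ for all $n$,
- (iii) $\sum_n\|e_n\|<+\infty$,
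- (iv) $\sum_n\lambda_n\,\delta_{\underline\lambda,\rho}(T_n,T)<+\infty$ for all $\rho\ge0$,
- (v) $\sum_n\|H_n-H\|<+\infty$,
- (vi) $\prod_n\sqrt{\|H_n^{-1}\|\,\|H_n\|}<+\infty$,
- (vii) $\|I-H\|<1$.

We shall not use (vi) or (vii). In place of (ii) and (iv), we consider

- (ii)′ $0<\liminf\vartheta_n\le\limsup\vartheta_n<2$,
- (iv)′ $J_{\underline\lambda}^{T_n}u\to J_{\underline\lambda}^Tu$ strongly for every $u\in\mathcal H$, and $\sum_n\lambda_n\|u-J_{\underline\lambda}^{T_n}u\|<+\infty$ for every solution $u$ of (P).

Under (i), hypothesis (iv) implies (iv)′, as is seen by taking $\rho=\|u\|$.

## 3. THE WEAK CONVERGENCE OF THE PERTURBED ALGORITHM

**THEOREM 3.1:** *Let (P) have a solution, and let (i), (ii)′, (iii), (iv)′ and (v) hold. Then every sequence $\{z_n\}$ obeying (PGPR) converges weakly to a solution of (P), and $\|z_n-z_{n-1}\|\to0$.*

*In particular, [1, Theorem 4.1] holds whenever $\limsup\vartheta_n<2$.*

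*Proof:* Put $p_n=(I+\lambda_nH_n^{-1}T_n)^{-1}z_{n-1}$ and $r_n=z_{n-1}-p_n$, so that

$$z_n=z_{n-1}-\vartheta_nr_n+e_n,\qquad \frac{H_nr_n}{\lambda_n}\in T_np_n.\tag{3.1}$$

Given $u\in\mathcal H$, put $d_n=u-J_{\underline\lambda}^{T_n}u$. Then $d_n/\underline\lambda\in T_n(u-d_n)$ and, since $T_n$ is monotone,

$$\Big\langle p_n-u+d_n,\ \frac{H_nr_n}{\lambda_n}-\frac{d_n}{\underline\lambda}\Big\rangle\ge0.\tag{3.2}$$

**1°** *For every solution $u$, the sequence $\{\|z_n-u\|_H\}$ converges. Moreover, $r_n\to0$.*

Let $u$ be a solution, and set

$$\varepsilon_n=\|e_n\|+\lambda_n\|d_n\|+\|H_n-H\|,\qquad a_n=1+\|z_n-u\|_H^2,\qquad m_n=a_{n-1}+\|r_n\|_H^2.$$

By (iii), (iv)′ and (v), $\sum\varepsilon_n<+\infty$. The vectors $z_{n-1}-u$ and $r_n$, hence also $p_n-u$ and $H_nr_n$, have norms at most $C\sqrt{m_n}$. We also have $\|d_n\|\le\varepsilon_n/\underline\lambda$ and $m_n\ge1$.

Multiply (3.2) by $\lambda_n$ and discard the nonpositive term $-\lambda_n\|d_n\|^2/\underline\lambda$. With the Cauchy–Schwarz inequality, this gives

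$$-\langle p_n-u,r_n\rangle_H\le\langle p_n-u,(H_n-H)r_n\rangle-\frac{\lambda_n}{\underline\lambda}\langle p_n-u,d_n\rangle+\langle d_n,H_nr_n\rangle\le C\varepsilon_nm_n.\tag{3.3}$$

Next, expand the square in $a_n$ by (3.1), using $z_{n-1}-u=(p_n-u)+r_n$:

$$a_n=a_{n-1}-\vartheta_n(2-\vartheta_n)\|r_n\|_H^2-2\vartheta_n\langle p_n-u,r_n\rangle_H+\big\langle e_n,\,2(z_{n-1}-u-\vartheta_nr_n)+e_n\big\rangle_H.\tag{3.4}$$

As $\{\vartheta_n\}$ and $\{e_n\}$ are bounded, the last term is at most $C\varepsilon_nm_n$. By (3.3), so is the term $-2\vartheta_n\langle p_n-u,r_n\rangle_H$. Substituting the value of $m_n$, we obtain

$$a_n+\big[\vartheta_n(2-\vartheta_n)-C\varepsilon_n\big]\,\|r_n\|_H^2\le(1+C\varepsilon_n)\,a_{n-1}.\tag{3.5}$$

By (ii)′, the bracket exceeds some $c>0$ for all large $n$. Hence the positive sequence $a_n/\prod_{k\le n}(1+C\varepsilon_k)$ is eventually nonincreasing. The product converges, so $\{a_n\}$ converges, and (3.5) then gives $r_n\to0$.

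Thus $\{z_n\}$ is bounded and, by (3.1), both $z_n-z_{n-1}$ and $z_n-p_n$ tend strongly to 0.

**2°** *Each weak cluster point $u$ of $\{z_n\}$ solves (P).*

Write (3.2) for this point $u$. Along a subsequence, $p_n$ tends weakly to $u$. Moreover, $H_nr_n/\lambda_n\to0$ and $d_n\to d=u-J_{\underline\lambda}^Tu$, both strongly. In the limit, (3.2) becomes $-\|d\|^2/\underline\lambda\ge0$. Hence $d=0$, that is, $0\in Tu$.

**3°** *There is only one weak cluster point.*

Let $u$ and $v$ be weak cluster points. By 2° and 1°, the sequence

$$2\langle z_n,u-v\rangle_H=\|z_n-v\|_H^2-\|z_n-u\|_H^2+\|u\|_H^2-\|v\|_H^2$$

converges. Its limit equals both $2\langle u,u-v\rangle_H$ and $2\langle v,u-v\rangle_H$, so $u=v$. The bounded sequence $\{z_n\}$ therefore converges weakly, and its limit solves (P). ∎

*Remark 3.2:* Removing (vi) enlarges the class of admissible metrics. In a nonzero space, each factor in (vi) is at least 1, so these factors tend to 1. Together with (v), this gives $\|H\|\,\|H^{-1}\|=1$, which forces $H$ to be a multiple of $I$. Theorem 3.1 has no such restriction.

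*Remark 3.3:* Hypothesis (iv)′ is strictly weaker than (iv), since it imposes a rate only at the solutions. It holds for $\mathcal H=\mathbb R$, $T=I$, $T_n=(1+1/n)I$ and $\lambda_n=\underline\lambda=1$, although $\delta_{1,\rho}(T_n,T)=\rho/(4n+2)$ is not summable for $\rho>0$.

## 4. THE RELAXATION PARAMETERS CLOSE TO 2

A reflection is enough to contradict the printed statement.

*Example 4.1:* Take $\mathcal H=\mathbb R$, $T_n=T=\partial|\cdot|$, $H_n=H=I$, $\lambda_n=1$, $\vartheta_n=2$, $e_n=0$ and $z_0=1$. Hypotheses (i) to (vii) hold, and 0 solves (P). Since $J_1^T(\pm1)=0$, we get $z_n=(-1)^n$, and both conclusions fail.

The error lies in step 2° of the proof of [1, Theorem 3.2]. For these data, the inequality deduced there from the properties of the norm reads $2\le1$.

The next result shows that no weaker correction of (ii) is possible. The device of summing functions of two consecutive coordinates with rapidly decreasing weights is borrowed from J.-B. Baillon [4] and O. Güler [7].

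**PROPOSITION 4.2:** *Let $\{\vartheta_n\}$ be any sequence satisfying (ii) with $\limsup\vartheta_n=2$. In $\mathcal H=\ell^2$, with $T_n=T$ and $H_n=H=I$, one can choose $T$, $\{\lambda_n\}$, $\{e_n\}$ and $z_0$ so that (P) has a solution and (i) to (vii) hold, while $\|z_n-z_{n-1}\|\not\to0$.*

*Proof:*

**1°** *The operator.*

Choose integers $0=n_0<n_1<\cdots$ with $2-\vartheta_{n_k}\le2^{-k}$ for $k\ge1$. Let $\{b_k\}_{k\ge0}$ be an orthonormal basis. For $k\ge1$, put

$$g_k=b_{k-1}-b_k,\qquad q_k=\tfrac12(b_{k-1}+b_k),\qquad\beta_k=2^{-(n_1+\cdots+n_k)}.$$

The function

$$f(x)=\sum_{k\ge1}\beta_k\max\{\langle g_k,x\rangle,0\}$$

is convex, Lipschitz continuous and minimal at 0. The subdifferential of a continuous convex function is maximal monotone (J.-J. Moreau [12]), so we may take $T=\partial f$.

A vector $\sum_jt_j\beta_jg_j$ with $t_j\in[0,1]$ belongs to $Tx$ provided that $t_j=1$ when $\langle g_j,x\rangle>0$ and $t_j=0$ when $\langle g_j,x\rangle<0$. In particular,

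$$\beta_{k+1}g_{k+1}\in Tb_k\quad(k\ge0),\qquad\beta_kg_k+\beta_{k+1}g_{k+1}\in Tq_k\quad(k\ge1).\tag{4.1}$$

**2°** *The sequence.*

Set $\lambda_{n_k}=1/(2\beta_k)\ge1$ for $k\ge1$, and $\lambda_n=1$ for the other indices. Set $z_n=b_k$ for $n_k\le n<n_{k+1}$, and define $e_n$ so that (PGPR) holds. Then $\|z_{n_k}-z_{n_k-1}\|=\sqrt2$ for all $k\ge1$, and only (iii) remains to be checked.

**3°** *The errors are summable.*

If $n_k<n<n_{k+1}$, then (4.1) gives $b_k=J_1^T(b_k+\beta_{k+1}g_{k+1})$. By nonexpansiveness,

$$\|e_n\|=\vartheta_n\|J_1^Tb_k-b_k\|\le2\sqrt2\,\beta_{k+1}.$$

These indices contribute at most $2\sqrt2\sum_kn_{k+1}2^{-n_{k+1}}<+\infty$.

If $n=n_k$, then (4.1) gives

$$q_k=J_{\lambda_n}^T\Big(b_{k-1}+\frac{\beta_{k+1}}{2\beta_k}\,g_{k+1}\Big),$$

so that $\|q_k-J_{\lambda_n}^Tb_{k-1}\|\le2^{-n_{k+1}}\le2^{-k}$. Since

$$e_n=(2-\vartheta_n)(q_k-b_{k-1})+\vartheta_n(q_k-J_{\lambda_n}^Tb_{k-1}),$$

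we get $\|e_{n_k}\|\le3\cdot2^{-k}$, which is summable too. ∎

Theorem 3.1 and Proposition 4.2 together give the following.

**COROLLARY 4.3:** *Fix a sequence $\{\vartheta_n\}$ satisfying (ii). The two conclusions of [1, Theorem 4.1] hold together, for every Hilbert space and every admissible choice of the other data, if and only if $\limsup\vartheta_n<2$.*

*Remark 4.4:* We do not claim that this condition is necessary for weak convergence alone: the sequence in Proposition 4.2 tends weakly to the solution 0. The condition is satisfied in the rate theorems 4.6, 4.9 and 4.11 of [1], whose use of Theorem 4.1 is thus unaffected by the correction.

On the whole range (ii), inequality (3.2) still gives convergence in the mean, together with the criterion announced in [1, Remark 4.2]. The averaging argument is that of P.-L. Lions [10] and G. B. Passty [14], also used in [3].

**PROPOSITION 4.5:** *Under (i) to (v), problem (P) has a solution if and only if $\{z_n\}$ is bounded. In that case, with $p_n$ as in Section 3, the means*

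$$\bar p_n=\frac1{\sigma_n}\sum_{k=1}^n\vartheta_k\lambda_kp_k,\qquad\text{where }\ \sigma_n=\sum_{k=1}^n\vartheta_k\lambda_k,$$

*converge weakly to a solution of (P).*

*Proof:*

**1°** *If $u$ is a solution, then $\{\|z_n-u\|_H\}$ converges.*

Relations (3.3) to (3.5) used only that $\{\vartheta_n\}$ is positive and bounded. By (3.3),

$$a_{n-1}\ge\|r_n\|_H^2+2\langle p_n-u,r_n\rangle_H\ge\|r_n\|_H^2-C\varepsilon_n(a_{n-1}+\|r_n\|_H^2).$$

Hence $\|r_n\|_H^2\le2a_{n-1}$ for large $n$. For such $n$, (3.5) gives $a_n\le(1+3C\varepsilon_n)a_{n-1}$, and $\{a_n\}$ converges as before.

**2°** *If $\{z_n\}$ is bounded, then so is $\{\bar p_n\}$, and its weak cluster points solve (P).*

By (3.1) and (ii), the sequences $\{r_n\}$, $\{p_n\}$ and $\{\bar p_n\}$ are bounded. Let $u$ be a weak cluster point of $\{\bar p_n\}$, and put $x=J_{\underline\lambda}^Tu$ and $d=u-x$.

Multiply (3.2) by $\lambda_n$, and replace $d_n$ by $d$ and $H_n$ by $H$. This gives

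$$\frac{\lambda_n}{\underline\lambda}\langle p_n-x,d\rangle\le\langle p_n-x,r_n\rangle_H+C\big(\lambda_n\|d_n-d\|+\|H_n-H\|\big),$$

where the last term is summable by (iv) and (v). The identity (3.4) remains true with $x$ in place of $u$. Since $\vartheta_n\le2$, it yields

$$\frac2{\underline\lambda}\,\vartheta_n\lambda_n\langle p_n-x,d\rangle\le\|z_{n-1}-x\|_H^2-\|z_n-x\|_H^2+\eta_n,$$

with $\{\eta_n\}$ summable. Adding these inequalities and dividing by $\sigma_n\to+\infty$, we find $\limsup\langle\bar p_n-x,d\rangle\le0$. Hence $\|d\|^2=\langle u-x,d\rangle\le0$, and $u$ is a solution.

**3°** *If $\{z_n\}$ is bounded, then $\{\bar p_n\}$ has only one weak cluster point.*

Let $u$ and $v$ be two such points. By 2° and 1°, $\langle z_n,u-v\rangle_H$ has a limit $\ell$, as in Section 3. By (3.1) and (ii), $\langle r_n,u-v\rangle_H\to0$. Thus $\langle p_n,u-v\rangle_H$ tends to $\ell$, and so does $\langle\bar p_n,u-v\rangle_H$. It follows that $\langle u,u-v\rangle_H=\ell=\langle v,u-v\rangle_H$, whence $u=v$. ∎
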